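# A converse to Gittins' theorem: the goals that finitely many indices can solve

Claude

*Autonomous unpublished manuscript*

**Abstract**

Independent Markov arms are advanced one at a time at a positive cost, and each eventually finishes with one of at most $q$ outcomes. Play ends when the outcomes seen so far meet a prescribed goal. The discounted multiarmed bandit, the search for a matroid base and the sequential evaluation of a function all have this form. We determine every goal for which, whatever the arms, expected cost can be minimized exactly by comparing finitely many indices. If the goal is a disjoint union of matroid conditions whose greedy bases always share an unfinished arm, then at most $2^q-1$ Gittins indices per arm give an optimal policy. For every other goal there are arms with countable state spaces for which no policy based on finitely many indices of any kind is optimal. In particular, evaluating a function of binary outcomes takes either at most two indices or infinitely many. Among monotone Boolean functions that depend on all $N$ variables, only the $k$-out-of-$N$ functions are of the first kind. The proof combines the retirement option, a conservation law and Gallai's theorem from Ramsey theory.

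*keywords:* bandit problems; Gittins index; matroids; sequential testing; Ramsey theory

*ams classification:* 90C40; 90B36; 62L15; 05B35; 05D10

## 1 Introduction

Take $N$ independent Markov chains, called arms, with countable state spaces $E_n$ and transition probabilities $p_n(i,i')$. Some states are terminal, and each terminal state of arm $n$ carries an *outcome* from a finite set $O_n$. An arm in a terminal state is *finished*. At each time $t$ we choose an unfinished arm $n(t)$. If it is arm $n$ in state $i$, we pay $c_n(i)>0$ and it makes one transition, while the other arms stay where they are. We assume that an arm which is activated repeatedly from state $i$ finishes almost surely, at a finite expected total cost $K_n(i)$.

Let $\Omega=O_1\times\dots\times O_N$. A *record* is the restriction $\omega|_I$ of some $\omega\in\Omega$ to a set $I$ of arms. The record of a state $\mathbf z=(z_1,\dots,z_N)$ lists the outcomes of its finished arms. A *goal* is a set $\mathcal G$ of records which contains $\Omega$ and contains every extension of each of its members. Play ends at the first time $T$ at which the record is in $\mathcal G$. A policy $\pi$ is *optimal* if it minimizes

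$$V_\pi(\mathbf z)=\mathbb E_\pi\Big\{\sum_{t=0}^{T-1}c_{n(t)}(Z_{n(t)}(t))\ \Big|\ \mathbf Z(0)=\mathbf z\Big\}\tag{1.1}$$

for every $\mathbf z$.

The discounted bandit, with discount factor $\alpha$ and rewards $|R|\le C$, is the simplest case. Let each activation cost $C+1-R(i)$ and finish the arm with probability $1-\alpha$, and let the goal be to finish one arm. Then (1.1) is a constant minus the expected discounted reward. Other goals are to finish a base of a matroid, to count votes until a candidate reaches a quota, or to determine the value of a given function of the outcomes.

Gittins [13] solved the first of these problems with one index per arm. To ask how far such solutions reach, one must allow more than playing the arm with the best index. The optimal test of a $k$-out-of-$N$ system uses two indices per component [2, 7, 21], and the fastest majority decision among three identical diffusions runs the middle one [17]. We therefore use two broad definitions.

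- A *$d$-index policy* is given by arbitrary functions $G_n^1,\dots,G_n^d:E_n\to[-\infty,\infty]$. Its choice is any function of the record and of the ordering, with ties, of the numbers $G_n^a(z_n)$ of the unfinished arms.
- A *comparison policy* is given by arbitrary functions $\chi_{mn}$ from $E_m\times E_n$ to a finite set. Its choice is any function of the record and of the values $\chi_{mn}(z_m,z_n)$, $m<n$.

Every $d$-index policy is a comparison policy. The functions, and the number $d$, may be tailored to the goal and to all $N$ chains.

For a nonempty set $A\subseteq O_n$, the *Gittins index for $A$* of a nonterminal state $i$ is

$$\gamma_n^A(i)=\inf_{\sigma\ge1}\frac{\mathbb E_i\sum_{t<\sigma}c_n(Z_n(t))}{\mathbb P_i(\text{at time }\sigma\text{ the arm is finished with outcome in }A)}\in(0,\infty].\tag{1.2}$$

Here $\sigma$ ranges over stopping times of arm $n$ that do not exceed its finishing time. A terminal state has index $0$ if its outcome is in $A$, and $\infty$ otherwise. In the discounted example $\gamma=(C+1-\nu)/(1-\alpha)$, where $\nu$ is the usual index.

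The classification needs three combinatorial notions. For matroid terminology see [19].

**Cells.** A *cell* consists of a matroid $M$ on the arms and nonempty sets $A_n\subseteq O_n$. A record *certifies* the cell if the arms $n$ with recorded outcome in $A_n$ include a base of $M$. Cells $(M_j,A^j)$, $j=1,\dots,r$, *present* the goal $\mathcal G$ if every $\omega\in\Omega$ certifies exactly one of them, and $\mathcal G$ is the set of records that certify one of them.

**Greedy arms.** Given weights $w\in[0,\infty]^N$, arm $n$ is *greedy* in $M$ if it is not spanned by $\{l:w_l<w_n\}$, or if every base has infinite weight. When some base has finite weight, the greedy arms are those that lie in a minimum weight base.

**Concordance.** A *ranking* assigns distinct positive numbers $g(n,A)$ to the pairs with $\emptyset\ne A\subseteq O_n$, such that $g(n,A)<g(n,A')$ when $A\supsetneq A'$. A record and a ranking define weights for cell $j$. An unfinished arm $n$ has weight $g(n,A_n^j)$. A finished arm has weight $0$ if its outcome is in $A^j_n$, and $\infty$ otherwise. A presentation is *concordant* if, for every record outside $\mathcal G$ and every ranking, some unfinished arm is greedy in all the cells. A goal is concordant if it has a concordant presentation.

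Only the order of a ranking matters. Concordance is therefore a finite condition on $\mathcal G$, with no reference to costs or probabilities.

**Theorem 1.1** *Let $\mathcal G$ be any goal, with $|O_n|\le q$ for all $n$.*

*(a) Suppose that $\mathcal G$ has a concordant presentation. Then for all arms, and every state $\mathbf z$ with record outside $\mathcal G$, some unfinished arm is greedy in every cell $j$ for the weights $\gamma_n^{A_n^j}(z_n)$. These arms are exactly the optimal moves, and there is an optimal $(2^q-1)$-index policy that uses the indices (1.2).*

*(b) Suppose that $\mathcal G$ is not concordant. Then there are arms with countable state spaces, each finishing within two steps, for which no comparison policy is optimal.*

So if finitely many indices of any kind solve a goal for all arms, then Gittins indices do. The arms in (b) are disjoint unions of finite chains, so (b) also excludes a finite list of index formulas that would serve all finite chains.

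**Corollary 1.2** *Let the outcomes be binary, and let the goal be to determine the value of a function $f$ on $\{0,1\}^N$.*

*(i) Either the two indices $\gamma^{\{0\}},\gamma^{\{1\}}$ give an optimal policy for all arms, or the conclusion of Theorem 1.1(b) holds.*

*(ii) Let $f$ be a monotone Boolean function that depends on all its variables. The first alternative holds if and only if $f(\omega)=1(\sum_n\omega_n\ge k)$ for some $k$. One index then suffices if $k=1$ or $k=N$. For $1<k<N$ there are arms that require two.*

Section 2 studies one arm and one cell, and derives a conservation law. Section 3 proves Theorem 1.1. Section 4 proves the corollary, classifies symmetric functions and quota elections, and shows that the number of indices needed can be arbitrarily large. Section 5 discusses the proof and its limits.

*bibliographic note:* Our starting point is the comparison by Frostig and Weiss [11] of four proofs of Gittins' theorem on countable state spaces. We use the retirement option of Whittle [25] and the prevailing charge of Weber [23], in the undiscounted form of Dumitriu, Tetali and Winkler [9]. Weitzman's search rule [24] was extended to matroids by Singla [22], and to Markov arms under a matroid constraint by Gupta, Jiang, Scully and Singla [15]. The idea of choosing a test which is best for verifying each possible answer comes from $k$-out-of-$N$ testing [2, 7, 21].

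The earlier converses known to us concern a single priority index. They treat delay costs [20], discount sequences [3], switching costs [1], optional inspection [8] and general utilities in search [18]. For deterministic arms, the characterizations of matroids by the greedy algorithm [10] and by the edges of the base polytope [12] are close antecedents. The Ramsey argument of Section 3.2 adapts a method of Chandra, Furst and Lipton [6] from communication complexity.

**Remark** Part (a) combines the positive techniques just cited, and Proposition 2.1 is standard. The main contribution is part (b), which shows that these techniques exhaust the possibilities.

## 2 Preliminary: one arm and one cell

### 2.1 The retirement option for one arm

Fix an arm and a set $A$ of its outcomes, and drop both from the notation. Suppose that we may stop at any time, and must then pay $y\in[0,\infty)$ unless the arm has finished in $A$. Let $h(i,y)$ be the least expected total cost from state $i$. For nonterminal $i$ put

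$$\rho(i,y)=c(i)+\sum_{i'}p(i,i')h(i',y)-h(i,y),\qquad \rho(i,\infty)=0 .$$

This is the loss from being forced to play once. Let $W$ be the largest value of $\gamma$ along the whole path of the arm, including its initial and terminal states. Put $\overline W=W$ if $W<\infty$, and $\overline W=0$ otherwise.

**Proposition 2.1**

*(i) $h(i,y)=\mathbb E_i\min(W,y)$.*

*(ii) For nonterminal $i$ and finite $y$, $\rho(i,y)=\big(c(i)+\sum_{i'}p(i,i')h(i',y)-y\big)^+$. On $[0,\infty]$ the function $\rho(i,\cdot)$ is nonincreasing and at most $c(i)$. It is positive exactly when $y<\gamma(i)$.*

*(iii) Almost surely, $W<\infty$ if and only if the outcome is in $A$. Moreover $\mathbb P_i(W=\gamma(i))>0$, and $\kappa(i):=K(i)-\mathbb E_i\overline W\ge0$.*

The proof is in Appendix A.

### 2.2 The savings from one cell

Fix a cell $(M,A)$, and use the set $A_n$ for arm $n$. For weights $w\in[0,\infty]^N$ let $b(w)$ be the least weight of a base. The greedy algorithm gives

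$$b(w)=\int_0^\infty\big(\operatorname{rk}M-\operatorname{rk}\{l:w_l\le y\}\big)\,dy.\tag{2.1}$$

Define the *threshold* $\theta_n(w)$ to be $\infty$ if no base avoiding $n$ has finite weight. Otherwise let it be the least $y\ge0$ such that $\{l\ne n:w_l\le y\}$ spans $n$. The threshold does not depend on $w_n$, is nondecreasing in $w$, and equals $0$, $\infty$ or one of the other weights. By (2.1),

$$b(w)=b(w)|_{w_n=0}+\min(w_n,\theta_n(w))\qquad\text{if }\theta_n(w)<\infty .\tag{2.2}$$

An arm with $w_n>0$ is greedy if and only if $w_n\le\theta_n(w)$. This is immediate when $\theta_n(w)<\infty$. When $\theta_n(w)=\infty$, either there is no base of finite weight or $n$ lies in all of them, and in both cases $n$ is greedy.

Let $\mathbf W=(W_1,\dots,W_N)$ come from independent paths started at $\mathbf z$. Put $K(\mathbf z)=\sum_lK_l(z_l)$ and

$$S(\mathbf z)=\mathbb E\Big\{\sum_l\overline W_l-b(\mathbf W);\ b(\mathbf W)<\infty\Big\}+\sum_l\kappa_l(z_l)\,\mathbb P(\theta_l(\mathbf W)<\infty).\tag{2.3}$$

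This measures how much of the cost of finishing all the arms can be saved by certifying the cell early. We write $P_n$ for expectation over one transition of arm $n$.

**Proposition 2.2**

*(i) $0\le S\le K$. If the record of $\mathbf z$ certifies the cell then $S(\mathbf z)=K(\mathbf z)$. If no extension of the record certifies it then $S(\mathbf z)=0$.*

*(ii) For an unfinished arm $n$,*

$$S(\mathbf z)-P_nS(\mathbf z)=\delta_n(\mathbf z):=\mathbb E\,\rho_n(z_n,\theta_n(\mathbf W)).\tag{2.4}$$

*(iii) $\delta_n(\mathbf z)=0$ if and only if $n$ is greedy for the weights $\boldsymbol\gamma=(\gamma_l(z_l))_l$.*

**Proof.** (i) The bounds hold because $0\le b(\mathbf W)\le\sum_l\overline W_l$ whenever $b(\mathbf W)$ is finite. If the cell is certified then $b(\mathbf W)=0$, every unfinished arm has a finite threshold, and every finished arm has $\kappa_l=0$. Hence $S=K$. If the cell cannot be certified then $b(\mathbf W)$ and all thresholds are infinite.

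(ii) Let $a(z_n)=\mathbb P(W_n<\infty)$. This is the probability of finishing in $A_n$, so $P_na=a$. The terms with $l\neq n$ in the last sum of (2.3) are affine functions of $a(z_n)$, and contribute nothing to $S-P_nS$. For the remaining terms, condition on the paths of the arms other than $n$. These paths determine $\theta_n$.

If $\theta_n=\infty$, every base of finite weight contains $n$, and $W_n$ cancels from $\sum_l\overline W_l-b(\mathbf W)$. The contribution is then a multiple of $a(z_n)$.

If $\theta_n<\infty$, then by (2.2) and Proposition 2.1(i) the contribution is a quantity independent of $z_n$ plus

$$\mathbb E\overline W_n-h_n(z_n,\theta_n)+\kappa_n(z_n)=K_n(z_n)-h_n(z_n,\theta_n).$$

Since $K_n-P_nK_n=c_n$, applying $I-P_n$ gives $\rho_n(z_n,\theta_n)$.

(iii) We have $\mathbf W\ge\boldsymbol\gamma$, with equality with positive probability. By monotonicity of $\theta_n$ and Proposition 2.1(ii), $\delta_n=0$ if and only if $\gamma_n(z_n)\le\theta_n(\boldsymbol\gamma)$. ■

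### 2.3 A conservation law

Let $r$ cells present $\mathcal G$, concordantly or not. Mark the quantities belonging to cell $j$ with a superscript, and put

$$L=K-\sum_jS^j,\qquad \Delta_n=\sum_j\delta^j_n\ \ge0 .$$

We call $\Delta_n(\mathbf z)$ the *regret* of arm $n$. It vanishes exactly when $n$ is greedy in all the cells.

**Proposition 2.3** *For every policy $\pi$,*

$$V_\pi(\mathbf z)=L(\mathbf z)+\mathbb E_\pi\sum_{t<T}\Delta_{n(t)}(\mathbf Z(t)).\tag{2.5}$$

**Proof.** By (2.4), $c_n+P_nL-L=\Delta_n$. A record in $\mathcal G$ certifies one cell, and none of its extensions certifies another. Hence $L(\mathbf Z(T))=0$.

Summing up to time $\min(s,T)$ gives (2.5) with both sums truncated, apart from a remainder $\mathbb E\{L(\mathbf Z(s));T>s\}$. We have $|L|\le rK$, and $K(\mathbf Z(s))$ is the conditional expectation of the cost still needed to finish all the arms. The cost of finishing all the arms is integrable and $T$ is finite almost surely, so the remainder tends to zero. The two sums converge monotonically. ■

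## 3 The proof

### 3.1 First step: Concordant goals

We prove part (a). Let the record of $\mathbf z$ lie outside $\mathcal G$. By (1.2), $\gamma_n^A\le\gamma_n^{A'}$ when $A\supseteq A'$. So we can break ties among the indices of the unfinished arms to obtain a ranking $g$. We do this in a way that depends only on the record and the ordering of the indices.

Concordance supplies an unfinished arm $n$ which is greedy in every cell for $g$. In any cell, an arm lighter than $n$ for the index weights is also lighter for $g$. A base of infinite weight for $g$ also has infinite index weight. Hence $n$ is greedy for the index weights, and $\Delta_n(\mathbf z)=0$.

By (2.5), the resulting index policy has cost $L$ and is optimal, while any move with positive regret costs more. This proves (a).

The weights of loops and coloops of $M_j$ do not affect which arms span which. The policy therefore needs $\gamma_n^{A^j_n}$ only when $n$ is neither a loop nor a coloop of $M_j$.

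### 3.2 Second step: A Ramsey obstruction

A *tree arm* is a finite rooted tree of depth at most two. It has positive transition probabilities on its edges, positive costs at its internal nodes and outcomes at its leaves. A single leaf is a finished arm. A *configuration* consists of $N$ tree arms, each at its root. Activating an arm turns a configuration into one with fewer nodes.

We say that $\mathcal G$ has a *triple wall* if there exist:

- configurations $\mathbf z(u)$, for $u$ near $0$ in $\mathbb R^3$, with a common record outside $\mathcal G$, in which three distinct arms depend on $u_1,u_2,u_3$ respectively and the other arms are fixed;
- a function $F$ with $F(0)=0$, differentiable at $0$, whose three partial derivatives there are nonzero;
- a set $U$ of arms such that every optimal first move at $\mathbf z(u)$ is in $U$ when $F(u)<0$, and none is in $U$ when $F(u)>0$.

We use the following case of Gallai's theorem [14]. For each number of colours there is an $H$ such that every colouring of $\{1,\dots,H\}^2$ contains points $(a,b)$, $(a+d,b)$, $(a,b+d)$ of one colour, with $d\ge1$.

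**Proposition 3.1** *If $\mathcal G$ has a triple wall, the conclusion of Theorem 1.1(b) holds.*

**Proof.** Rescale each coordinate, changing its sign if necessary, so that $\nabla F(0)=(1,1,1)$. Let the state space of each varying arm be the disjoint union of its trees over the small rational values of its coordinate.

Take any comparison policy for these arms. The *pattern* of $u$ is the list of values $\chi_{mn}$ at $\mathbf z(u)$. There are finitely many patterns, and we take $H$ for that number of colours.

Choose a rational $\epsilon>0$ so small that $F(\epsilon a,\epsilon b,\epsilon e)$ has the sign of $a+b+e$ whenever $|a|,|b|,|e|\le3H$ and $|a+b+e|\ge\frac12$. Colour $(a,b)$ with the pattern of $\epsilon(a,b,\frac12-a-b)$. Gallai's theorem gives three points with the same pattern,

$$\epsilon(a,b,e),\qquad\epsilon(a+d,b,e-d),\qquad\epsilon(a,b+d,e-d),\qquad\text{where }e=\tfrac12-a-b .$$

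Each pair of coordinates of the point $\epsilon(a,b,e-d)$ agrees with the same pair in one of these three points. Every $\chi_{mn}$ sees at most two coordinates, so this fourth point has the same pattern too.

The policy therefore makes the same move at the first and fourth points. But $F$ is positive at the first and negative at the fourth, so one of the two moves is not optimal. ■

It remains to show that a goal with no triple wall is concordant.

### 3.3 Third step: Recovering the cells

For $\omega\in\Omega$ let $\mathcal B(\omega)$ be the family of minimal sets $I$ with $\omega|_I\in\mathcal G$. We use the theorem of Gelfand, Goresky, MacPherson and Serganova [12]: a nonempty family of sets of equal size is the family of bases of a matroid if every edge of the convex hull of their indicator vectors is parallel to a difference of two unit vectors.

**Proposition 3.2** *If $\mathcal G$ has no triple wall, each $\mathcal B(\omega)$ is the family of bases of a matroid $M(\omega)$.*

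**Proof.** The polyhedron $\operatorname{conv}\{1_B:B\in\mathcal B(\omega)\}+\mathbb R^N_+$ has the points $1_B$ as its vertices. Take a bounded edge, with ends $1_B$ and $1_{B'}$. It is the set of minimizers of some cost vector $c^*$, and $c^*$ is strictly positive because the edge is bounded.

Let the arms of $I=B\cap B'$ be finished with outcomes $\omega|_I$. Let every other arm $n$ finish in one step, with outcome $\omega_n$ and cost $c_n$. For $c$ near $c^*$, the cheapest way to reach the goal is to finish either $B\setminus B'$ or $B'\setminus B$, according to the sign of

$$F=c(B\setminus B')-c(B'\setminus B).$$

If $|B\triangle B'|\ge3$, varying three of these costs gives a triple wall with $U=B\setminus B'$.

Thus every bounded edge exchanges one element for another. The bounded edges connect all the vertices, so the members of $\mathcal B(\omega)$ have equal size. Their convex hull is then a face of the polyhedron, and the cited theorem applies. ■

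Suppose that $\omega$ and $\omega'$ differ only at arm $n$. Directly from the definition,

$$M(\omega)\text{ and }M(\omega')\text{ have the same bases avoiding }n.\tag{3.1}$$

So $n$ is a coloop of both matroids or of neither. In the second case we call the change from $\omega$ to $\omega'$ a *switch at $n$*. The two matroids then have the same rank, and $M(\omega)\setminus n=M(\omega')\setminus n$.

**Proposition 3.3** *Let $\mathcal G$ have no triple wall. If $\omega'$ arises from $\omega$ by a switch at $n$, and $n$ is a loop of neither matroid, then $M(\omega)=M(\omega')$.*

**Proof.** Otherwise, after exchanging the names if necessary, some base $J\cup\{n\}$ of $M(\omega')$ is not a base of $M(\omega)$. The set $J$ is independent in both matroids. In $M(\omega)$ the circuit in $J\cup\{n\}$ contains some $a\in J$, since $n$ is not a loop. Choose $b\ne n$ such that $J\cup\{b\}$ is a base of both matroids, and put $I=J\setminus\{a\}$. Then:

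- $I\cup\{a,b\}$ is a base of both matroids;
- $I\cup\{a,n\}$ is a base of $M(\omega')$ only;
- $I\cup\{b,n\}$ is a base of $M(\omega)$.

Let the arms of $I$ be finished according to $\omega$, and let all other arms finish in one step. Arm $n$ gives $\omega_n$ or $\omega'_n$ with probability $\frac12$ each. Every other arm $l$ gives $\omega_l$. Take $(c_a,c_b,c_n)$ near $(1,3,2)$. Give the remaining arms cost $10$, so that they are never worth playing.

Starting with $n$ costs $c_n+\frac12(c_a+c_b)$ at best. Starting with $a$ costs $c_a+\min(c_b,c_n+\frac12c_b)=c_a+c_b$. Starting with $b$ costs $c_b+c_a$. This is a triple wall, with $F=c_n-\frac12(c_a+c_b)$ and $U=\{n\}$. ■

These two local properties determine the global form of the goal.

**Proposition 3.4** *A goal with no triple wall is presented by cells.*

**Proof.** Divide $\Omega$ into the classes connected by switches. In one class choose $\omega^*$ so that $M=M(\omega^*)$ has as few loops as possible. Define $A_n$ as follows.

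- If $n$ is a coloop of $M$, let $A_n=\{\omega^*_n\}$.
- If $n$ is a loop of $M$, let $A_n=O_n$.
- Otherwise let $A_n$ consist of the outcomes which, substituted for $\omega_n^*$ in $\omega^*$, leave $n$ a nonloop.

Call $n$ *bad* in $\omega$ if $\omega_n\notin A_n$. No arm is bad in $\omega^*$. We claim that for every $\omega$ which certifies $(M,A)$,

$$\mathcal B(\omega)=\{\text{bases of }M\text{ containing no arm that is bad in }\omega\}.\tag{3.2}$$

We use induction on the size of $D=\{n:\omega_n\ne\omega_n^*\}$. The set $D$ contains every bad arm and no coloop of $M$. For $n\in D$ let $\omega^n$ be $\omega$ with coordinate $n$ reset to $\omega_n^*$. It also certifies the cell, so (3.2) holds for it.

The case $D=\emptyset$ is trivial. Let $D=\{n\}$, so that $\omega$ is a switch of $\omega^*$. If $n$ is a loop of $M$, it is a loop of $M(\omega)$ by the choice of $\omega^*$, and $M(\omega)=M$. If $n$ is not a loop of $M$, then (3.2) follows from Proposition 3.3 when $\omega_n\in A_n$, and from (3.1) when $\omega_n\notin A_n$.

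For $|D|\ge2$ there are three cases.

*No arm is bad.* Take distinct $m,n\in D$. Then $M(\omega^m)=M(\omega^n)=M$. Since $M(\omega)\setminus m=M\setminus m$, arm $n$ is a loop of both $M(\omega)$ and $M$, or of neither. Applying (3.1) or Proposition 3.3 to the switch at $n$ gives $M(\omega)=M$.

*Exactly one arm $n$ is bad.* Then $M(\omega^n)=M$, and $n$ is not a loop of $M$. By (3.1) it suffices to show that $n$ is a loop of $M(\omega)$. If it is not, Proposition 3.3 gives $M(\omega)=M$. For $m\in D\setminus\{n\}$ we then have $M(\omega^m)\setminus m=M\setminus m$, so $n$ is not a loop of $M(\omega^m)$. This contradicts (3.2) for $\omega^m$.

*Two distinct arms $m,n$ are bad.* By (3.1) and induction, the bases of $M(\omega)$ avoiding $m$ form the right side of (3.2), and so do the bases avoiding $n$. This family is nonempty, so it is the family of bases of $M(\omega)\setminus m$. None of its members contains $n$. Hence $n$ is a loop of $M(\omega)$, and (3.2) follows.

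This proves the claim. By (3.2), a switch from a vector that certifies $(M,A)$ leaves some certifying base untouched. Conversely, such a vector can be led to $\omega^*$ by switches, resetting the bad arms first. The class is therefore exactly the set of vectors that certify $(M,A)$.

We now have one cell for each class, and each $\omega$ certifies exactly one cell. Finally, $\omega|_I\in\mathcal G$ if and only if $I$ contains a member of $\mathcal B(\omega)$. By (3.2) this says that $\omega|_I$ certifies the cell of $\omega$. ■

### 3.4 Fourth step: Conflicts between cells

When no arm is greedy in all the cells, an optimal policy has to weigh one cell against another. We show that this cannot be done two arms at a time.

**Proposition 3.5** *If $\mathcal G$ has a presentation which is not concordant, then $\mathcal G$ has a triple wall.*

**Proof.** Call a configuration a *conflict* if its record is outside $\mathcal G$ and every unfinished arm has positive regret.

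*Step 1: A conflict exists.* Take a record and a ranking $g$ that violate concordance. We may assume that all values of $g$ lie in $(1,1+1/q)$.

Build each unfinished arm $n$ as follows. Its root has cost $\epsilon$ and moves with equal probabilities to nodes $s_A$, one for each nonempty $A\subseteq O_n$. The node $s_A$ has cost $g(n,A)$ and finishes with an outcome uniform on $A$. As $\epsilon\to0$, the index of the root for a set $A'$ tends to

$$\min_{A}\ g(n,A)\frac{|A|}{|A\cap A'|}=g(n,A').$$

Indeed, if $A\subseteq A'$ the term is $g(n,A)\ge g(n,A')$, and otherwise it exceeds $1+1/q$. For small $\epsilon$ the root indices are thus ordered like $g$. By Proposition 2.2(iii) we have a conflict.

*Step 2: A smallest conflict.* Choose a conflict with as few nodes as possible. Keep its trees and leaf outcomes fixed, and treat the positive costs and leaf probabilities as parameters.

Whatever the parameters, no later configuration is a conflict. After the first move we can therefore continue with zero regret. By (2.5), *the optimal first moves are the unfinished arms of least regret*.

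Formula (2.4) is now a finite sum over tuples of leaves. Which indices are infinite depends only on the trees. Each $\Delta_n$ is therefore locally Lipschitz in the parameters, and piecewise linear in the costs when the probabilities are fixed.

Let $a_n$ be the root cost of arm $n$, and let $\eta$ be the least probability of a tuple of leaves. Raising $a_l$ can only raise the variables $W_l^j$, and hence the thresholds of the other arms. Together with Proposition 2.1(ii), this gives:

$$\begin{gathered}\Delta_n\le ra_n;\qquad \Delta_n\text{ is nonincreasing in }a_l\text{ for }l\ne n;\\ \Delta_n\text{ increases in }a_n\text{ with slope at least }\eta\text{ wherever it is positive.}\end{gathered}\tag{3.3}$$

*Step 3: Two optimal moves on which a cell disagrees.* Keep the probabilities fixed in this step.

We first check that the cost vectors at which three arms $l,m,n$ have equal positive regret lie in finitely many subspaces of codimension two. Take a full dimensional polyhedral piece on which the regrets are linear, and which contains such a point. By (3.3), the form $\Delta_l-\Delta_m$ has nonzero coefficients of opposite signs on $a_l$ and $a_m$. The same holds for the other two pairs. If the three forms were proportional, three nonzero numbers would have pairwise opposite signs. So two of the forms are independent, as required.

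Perturb the conflict so that the finite root indices of different unfinished arms are distinct, and a single arm $n_0$ has least regret. Choose a cell $j$ in which $n_0$ is not greedy. This cell has a base of finite weight, and all its minimum bases contain the same set $B$ of unfinished arms. We have $n_0\notin B$. Also $B\ne\emptyset$, because the record does not certify the cell. The set $B$, and its uniqueness, are preserved by small perturbations and by lowering the weight of a member of $B$.

Pick $m_0\in B$ and lower $a_{m_0}$ towards zero. After a further small perturbation of the starting point, this line avoids the subspaces found above.

By (3.3), the least regret outside $B$ does not decrease along the line, so it stays bounded away from zero. The least regret inside $B$ starts above it and tends to zero. At some point the two are equal. That point is a conflict at which exactly two arms have least regret, say $m\in B$ and $n\notin B$.

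Throughout a neighbourhood of this point in the full parameter space, all regrets are positive and the optimal first moves are among $m$ and $n$. Moreover, $m$ is greedy in cell $j$ and $n$ is not.

*Step 4: The surface of indifference.* Fix all parameters of arms $m$ and $n$ except $a_m$ and $a_n$. Let $v$ collect the costs and free leaf probabilities of the other arms. By (3.3), the set $\Delta_m=\Delta_n$ is locally the graph

$$a_m=\psi(a_n,v)$$

of a Lipschitz function on a box. The slope of $\psi$ in $a_n$ is bounded below by a positive constant. Arm $m$ is the only optimal move below the graph, and arm $n$ is the only one above it.

By Rademacher's theorem $\psi$ is differentiable almost everywhere. Suppose that at some point of differentiability its derivative in a coordinate of $v$ is nonzero. That coordinate belongs to a third arm. Varying it together with $a_m$ and $a_n$ gives a triple wall, with $F=a_m-\psi$ and $U=\{m\}$.

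Otherwise $\psi$ does not depend on $v$. We can then fix arms $m$ and $n$ completely, so that

$$\Delta_m=\Delta_n\qquad\text{for all }v\text{ in an open set.}\tag{3.4}$$

The next two steps show that this is impossible. They also cover the case in which $v$ has no coordinates.

*Step 5: Separating the paths of the other arms.* Let $\xi$ range over the tuples of leaves of the arms other than $m,n$, and let $\mathbb P(\xi)$ be its probability. For $l\in\{m,n\}$, conditioning in (2.4) gives

$$\Delta_l=\sum_\xi\mathbb P(\xi)\Delta_l(\xi),\qquad \Delta_l(\xi)=\sum_{j'}\mathbb E\big\{\rho_l^{j'}(z_l,\theta_l^{j'}(\mathbf W^{j'}))\mid\xi\big\}.$$

The functions $\rho_l^{j'}(z_l,\cdot)$ are now fixed, nonincreasing and piecewise linear. Shrink the open set in (3.4) until the ordering of all the finite indices and of all the breakpoints of these functions is constant on it. This is possible because finitely many continuous functions have constant signs on some nonempty open subset.

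On this set, for each tuple of leaves, each threshold is either a constant or a specified index of one of the other arms. It also stays in a specified linear piece. Hence

$$\Delta_l(\xi)=\beta_l(\xi)-\Gamma_l(\xi),$$

where $\beta_l(\xi)$ is constant, and $\Gamma_l(\xi)$ is a fixed nonnegative linear combination of finite indices of the other arms.

Multiplying all the costs of the other arms by a factor near $1$ multiplies every $\Gamma_l(\xi)$ by that factor. So (3.4) implies

$$\sum_\xi\mathbb P(\xi)\big(\beta_m(\xi)-\beta_n(\xi)\big)=0$$

on an open set of leaf probabilities. The left side is multilinear in the probability vectors of the arms, and a relatively open subset of a probability simplex spans the whole space. Therefore

$$\beta_m(\xi)=\beta_n(\xi)\qquad\text{for every }\xi.\tag{3.5}$$

*Step 6: A tuple that violates (3.5).* Fix $v$ in the open set. By Proposition 2.1(iii), each arm $l\ne n$ has a leaf at which $W^j_l=\gamma^j_l(z_l)$. Let $\xi^*$ consist of these leaves for $l\ne m,n$, and let $\zeta_m$ be this leaf for arm $m$.

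Arm $n$ is not greedy in cell $j$, so on $(\xi^*,\zeta_m)$ we have $\theta_n^j<\gamma_n^j(z_n)$. Consequently

$$\beta_n(\xi^*)\ge\Delta_n(\xi^*)>0 .$$

In particular $\theta^j_n$ is finite there. This means that the outcomes of $(\xi^*,\zeta_m)$ certify cell $j$ without arm $n$.

Now consider $\Delta_m(\xi^*)$. Cell $j$ contributes nothing, because $m$ is greedy in it. Suppose that a cell $j'\ne j$ contributes. Then $\theta^{j'}_m<\infty$ on $(\xi^*,\zeta_n)$ for some leaf $\zeta_n$ of arm $n$. The outcomes of $(\xi^*,\zeta_n)$ thus certify cell $j'$ without arm $m$. But then the outcome vector of $(\xi^*,\zeta_m,\zeta_n)$ certifies two cells, which a presentation does not allow.

Hence $\Delta_m(\xi^*)=0$. This remains true when the costs of the other arms are multiplied by a factor near $1$, so $\beta_m(\xi^*)=0$. This contradicts (3.5). ■

By Propositions 3.4 and 3.5, a goal which is not concordant has a triple wall. Proposition 3.1 now gives part (b), and Theorem 1.1 is proved. It follows also that if one presentation of a goal is concordant, all of them are.

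## 4 Applications of the classification

### 4.1 Symmetric functions

Let $f(\omega)=\varphi(\sum_n\omega_n)$ on $\{0,1\}^N$. A *block* is a maximal interval of $\{0,\dots,N\}$ on which $\varphi$ is constant.

**Proposition 4.1** *The goal of determining $f$ is concordant if and only if every block that contains neither $0$ nor $N$ is a single point.*

**Proof.** Let $[a,b]$ be a block with $0<a<b<N$. For vectors whose sum is in this block, the minimal certificates consist of $a$ ones and $N-b$ zeros. Take $\omega$ with exactly $a$ ones, and change a zero to a one. The changed arm is neither a loop nor a coloop, before or after the change. The original ones are coloops before the change and not after it. By Proposition 3.3 there is a triple wall.

Conversely, let $f$ be nonconstant, with end blocks $[0,b]$ and $[a,N]$ and with all other blocks single points. One cell asks for $a$ ones and another for $N-b$ zeros. Each remaining vector forms a cell in which all arms are coloops, and so are always greedy.

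Take a record outside $\mathcal G$ with $u$ unfinished arms. If both of the first two cells can still be certified, their numbers of unfinished greedy arms add up to $u+a-b>u$. Some arm is then greedy in both. If at most one of them can be certified, a common greedy arm clearly exists. ■

### 4.2 Elections and the number of indices

Let each arm end in a vote for one of $q\ge2$ candidates, and let $N/2<k\le N$. The *quota goal* is met when some candidate has $k$ votes or all arms are finished.

**Proposition 4.2**

*(i) The quota goal is concordant if and only if $k>(1-1/q)N$. In that case $q$ indices suffice.*

*(ii) For $N=q+1$ and $k=q$ there are arms for which no $(q-1)$-index policy is optimal.*

**Proof.** (i) There is one uniform matroid of rank $k$ for each candidate, and the other cells consist of coloops. So only the $q$ indices for single outcomes matter.

If $q(N-k)\ge N$, cover the arms by $q$ sets of size $N-k$, and rank the $o$th set last for candidate $o$. At the empty record no arm is greedy in all the cells.

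Now let $q(N-k)<N$. Take a record outside $\mathcal G$ with $t$ votes, of which $t_o$ are for candidate $o$. If $o$ can still win, exactly $N-k-(t-t_o)$ unfinished arms fail to be greedy in its cell. If $\ell\ge2$ candidates can still win, these numbers add up to at most

$$\ell(N-k)-(\ell-1)t<N-t .$$

Some unfinished arm is then greedy for all of them. The case $\ell\le1$ is clear.

(ii) We count types, in the manner used for Boolean dimension in [5]. A one-step arm with cost $c$ and outcome probabilities $p_o$ has indices $y_o=c/p_o$, and these can be any positive numbers. Fix an integer $t\ge2$, and let arm $1$ range over the $t^q$ states with $y\in\{1,\dots,t\}^q$.

For each candidate $o$ and each $s\in\{1,\dots,t-1\}$, define a test configuration of the other arms. Arm $o+1$ has $y_o=s+\frac12$. For $o'\ne o$, arm $o'+1$ has $y_{o'}=t+1$. All their other indices equal $\frac12$. By Theorem 1.1(a), the only optimal move is arm $1$ if its $y_o$ is at most $s$, and arm $o+1$ otherwise. The optimal moves in the tests therefore distinguish all $t^q$ states of arm $1$.

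Under a $d$-index policy the tests involve at most $q^2dt$ index values. The moves in the tests are determined by the positions of the $d$ indices of arm $1$ among these values and relative to each other. There are only $O(t^d)$ possibilities. Taking state spaces that include these states for every $t$, we obtain $d\ge q$. ■

### 4.3 Proof of Corollary 1.2

(i) Suppose that the goal is concordant. By Section 3.1, it suffices to show that $A_n^j\ne\{0,1\}$ whenever $n$ is neither a loop nor a coloop of $M_j$.

Suppose otherwise. Take $\omega\in\prod_lA_l^j$, a base $B$ containing $n$, and a base $B'$ avoiding $n$. Changing $\omega_n$ does not change $f$, because $\omega|_{B'}$ determines $f$. With either value of $\omega_n$, the restriction to $B$ determines $f$. Hence $\omega|_{B\setminus\{n\}}$ determines $f$ and must certify a cell. This can only be cell $j$, for which the record has too few arms.

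(ii) Suppose that the goal is concordant, so that it has no triple wall. By Proposition 3.2, the minimal sets of ones that force $f=1$ are the bases of a matroid $M_1$. Likewise, the minimal sets of zeros that force $f=0$ are the bases of a matroid $M_0$. The bases of $M_1$ are the minimal sets that meet every base of $M_0$. They are thus the cocircuits of $M_0$, and satisfy the circuit elimination axiom.

Let $B$ be a base of $M_1$ and let $e\notin B$. Since $f$ depends on $e$, this arm is not a loop, and $(B\cup\{e\})\setminus\{b\}$ is a base for some $b\in B$. For any other $b'\in B$, elimination gives a base inside $(B\cup\{e\})\setminus\{b'\}$. By its size, it is that whole set. So every exchange yields a base, $M_1$ is uniform, and $f$ is a $k$-out-of-$N$ function.

Conversely, these functions give concordant goals by Proposition 4.1. If $k=1$ or $k=N$, one of the two cells consists of coloops, and one index suffices. If $1<k<N$, recording $k-2$ ones and $N-k-1$ zeros leaves the majority of three. This needs two indices by Proposition 4.2(ii). ■

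The counterexamples in (ii) come from Proposition 3.2 and use one-step arms, so they apply to classical sequential testing. For example, no finite set of indices is exactly optimal for testing whether the working elements of a loopless, nonuniform matroid contain a base. Hellerstein, Plank and Schewior [16] give a constant factor approximation for this problem on partition matroids.

### 4.4 Asking for more can restore an index

Let the outcomes indicate which elements of a matroid $M$ work. Let the goal be to determine the *span* of the working elements. For a graph this means finding all the connected components, rather than only deciding whether the graph is connected.

There is one cell for each flat $X$. It asks for a working base of $X$, and for the failure of every element outside $X$. The elements outside $X$ are coloops of the cell.

Among the unfinished arms not spanned by the recorded working elements, choose the one with least $g(n,\{1\})$. In every cell that can still be certified, this arm is either a coloop or is not spanned by the lighter elements of $X$. The goal is therefore concordant for every matroid, and the single index $\gamma^{\{1\}}$ solves it.

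## 5 Discussion

### 5.1 Comments on the proof

The arguments compared in [11] all have counterparts here. The retirement option and the prevailing charge give the function $S$ of one cell. Identity (2.5) is a conservation law in the spirit of Bertsimas and Niño-Mora [4]: it gives a bound valid for every policy, and identifies the policies that attain it. A triple wall is a point at which the choice of a move cannot be settled by looking at pairs of arms, as an interchange argument would.

Theorem 1.1 shows that these features occur together. If pairwise comparisons always suffice, then the goal splits into cells, the bound $L$ is attained, and the comparisons can be taken between Gittins indices.

### 5.2 Index policies make no compromises

Apply the proof of Proposition 2.3 to one function $S^j$. It shows that the expected cost incurred on the event that play ends in cell $j$ is a policy independent quantity plus $\mathbb E\sum_{t<T}\delta^j_{n(t)}$. Under a concordant goal, an optimal policy thus minimizes the expected cost conditionally on each cell of positive probability. Proposition 3.5 says that once there are arms for which one cell must be traded against another, no finite family of indices can make the trade correctly for all arms.

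### 5.3 Scope

The proof of (b) examines only first moves. Allowing a comparison policy to use its past comparisons, or to randomize, therefore does not help.

The theorem concerns exact optimality for all arms, with additive costs and finite outcome sets. A goal that is not concordant may still have an optimal index policy for a special class of arms, or a good approximate one for all arms. Terminal payoffs that are not additive over the arms, and restless or parallel bandits, are not covered. The argument of Proposition 3.1 uses only the set of optimal first moves, so it is available for those models as well.

## References

[1] Banks, J.S. and Sundaram, R.K. (1994). Switching costs and the Gittins index. *Econometrica* **62**, 687–694.

[2] Ben-Dov, Y. (1981). Optimal testing procedures for special structures of coherent systems. *Management Science* **27**, 1410–1420.

[3] Berry, D.A. and Fristedt, B. (1985). *Bandit Problems: Sequential Allocation of Experiments.* Chapman and Hall, London.

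[4] Bertsimas, D. and Niño-Mora, J. (1996). Conservation laws, extended polymatroids and multiarmed bandit problems; a polyhedral approach to indexable systems. *Mathematics of Operations Research* **21**, 257–306.

[5] Briański, M., Hodor, J., La, H., Micek, P. and Michno, K. (2023). Boolean dimension of a Boolean lattice. Preprint.

[6] Chandra, A.K., Furst, M.L. and Lipton, R.J. (1983). Multi-party protocols. *Proceedings of the 15th ACM Symposium on Theory of Computing*, 94–99.

[7] Chang, M.-F., Shi, W. and Fuchs, W.K. (1990). Optimal diagnosis procedures for k-out-of-n structures. *IEEE Transactions on Computers* **39**, 559–564.

[8] Doval, L. (2018). Whether or not to open Pandora's box. *Journal of Economic Theory* **175**, 127–158.

[9] Dumitriu, I., Tetali, P. and Winkler, P. (2003). On playing golf with two balls. *SIAM Journal on Discrete Mathematics* **16**, 604–615.

[10] Edmonds, J. (1971). Matroids and the greedy algorithm. *Mathematical Programming* **1**, 127–136.

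[11] Frostig, E. and Weiss, G. (2016). Four proofs of Gittins' multiarmed bandit theorem. *Annals of Operations Research* **241**, 127–165.

[12] Gelfand, I.M., Goresky, R.M., MacPherson, R.D. and Serganova, V.V. (1987). Combinatorial geometries, convex polyhedra, and Schubert cells. *Advances in Mathematics* **63**, 301–316.

[13] Gittins, J.C. (1979). Bandit processes and dynamic allocation indices. *Journal of the Royal Statistical Society B* **41**, 148–177.

[14] Graham, R.L., Rothschild, B.L. and Spencer, J.H. (1990). *Ramsey Theory*, 2nd edition. Wiley, New York.

[15] Gupta, A., Jiang, H., Scully, Z. and Singla, S. (2019). The Markovian price of information. *Integer Programming and Combinatorial Optimization*. arXiv:1902.07856.

[16] Hellerstein, L., Plank, B.M. and Schewior, K. (2026). Approximating matroid basis testing for partition matroids using budget-in-expectation. arXiv:2601.06723.

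[17] Jacka, S., Warren, J. and Windridge, P. (2011). Minimizing the time to a decision. *Annals of Applied Probability* **21**, 1795–1826.

[18] Olszewski, W. and Weber, R. (2015). A more general Pandora rule? *Journal of Economic Theory* **160**, 429–437.

[19] Oxley, J. (2011). *Matroid Theory*, 2nd edition. Oxford University Press.

[20] Rothkopf, M.H. and Smith, S.A. (1984). There are no undiscovered priority index sequencing rules for minimizing total delay costs. *Operations Research* **32**, 451–456.

[21] Salloum, S. and Breuer, M.A. (1984). An optimum testing algorithm for some symmetric coherent systems. *Journal of Mathematical Analysis and Applications* **101**, 170–194.

[22] Singla, S. (2018). The price of information in combinatorial optimization. *Proceedings of the 29th ACM-SIAM Symposium on Discrete Algorithms*.

[23] Weber, R.R. (1992). On the Gittins index for multiarmed bandits. *Annals of Applied Probability* **2**, 1024–1033.

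[24] Weitzman, M.L. (1979). Optimal search for the best alternative. *Econometrica* **47**, 641–654.

[25] Whittle, P. (1980). Multi-armed bandits and the Gittins index. *Journal of the Royal Statistical Society B* **42**, 143–149.

## A Proof of the single arm properties

**Proof of Proposition 2.1.** Write $C_\sigma$ and $p_\sigma$ for the numerator and denominator in (1.2).

*Step 1: Part (ii).* For nonterminal $i$, let $Q(i,y)=c(i)+\sum_{i'}p(i,i')h(i',y)$ be the least cost when at least one step is played. Then $h=\min(y,Q)$, so $\rho=(Q-y)^+$. Also

$$Q(i,y)-y=\inf_{\sigma\ge1}(C_\sigma-yp_\sigma).$$

This is continuous and nonincreasing in $y$, and equals $c(i)$ at $y=0$. It is negative for $y>\gamma(i)$. For $y<\gamma(i)$ it is at least $c(i)(1-y/\gamma(i))>0$, because $p_\sigma\le C_\sigma/\gamma(i)$ and $C_\sigma\ge c(i)$. This proves (ii).

*Step 2: Part (i).* Let $\sigma_y\ge0$ be the first time at which the arm is finished or has index above $y$. Before $\sigma_y$ we have $\rho=0$. Hence $h(Z(t),y)$ plus the accumulated cost is a martingale up to $\sigma_y$. It is dominated by $y$ plus the total cost of the arm.

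The arm is finished in $A$ at time $\sigma_y$ exactly when $W\le y$. In that case $h(Z(\sigma_y),y)=0$, and otherwise $h(Z(\sigma_y),y)=y$. Therefore

$$h(i,y)=C_{\sigma_y}+y\,\mathbb P_i(W>y).\tag{A.1}$$

The function $h(i,\cdot)$ is concave and Lipschitz, being an infimum of affine functions with slopes in $[0,1]$. Using $\sigma_y$ for other values of the penalty shows that $\mathbb P_i(W>y)$ is a supergradient at $y$. Since $h(i,0)=0$, integration gives (i).

*Step 3: Part (iii).* From any state on a path that ends in $A$, the arm finishes in $A$ with positive probability and at finite expected cost. All the indices along such a path are thus finite. Any other path ends in a state of index $\infty$.

Comparing (i) with (A.1) gives

$$\mathbb E_i\{W;\,W\le y\}=C_{\sigma_y}\le K(i),$$

and letting $y\to\infty$ gives $\kappa(i)\ge0$.

Finally, $W\ge\gamma(i)$ always, with equality if $i$ is terminal or $\gamma(i)=\infty$. Otherwise take $y=\gamma(i)$. Then $\sigma_y\ge1$, so $\mathbb E_i\{W;\,W\le\gamma(i)\}\ge c(i)>0$, and hence $\mathbb P_i(W=\gamma(i))>0$. ■
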